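# The Distances Induced by Constrained Optimal Transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** Constrained optimal transport turns a convex set of densities into a metric space, and it has been proposed as a way of designing distances between data. This paper determines which distances can be designed. On any domain of dimension $d\ge2$, the compact Gromov–Hausdorff limits of such spaces are exactly the compact convex sets carrying a geodesic metric whose square is jointly convex. Finite mixtures of smooth positive densities suffice, with no constraint on the momentum when $d\ge3$. The statement is false on the line. For mixtures with a fixed number of components, the limits of the metric tensors are characterized by positive kernels. In particular, a discrete transport metric on a graph is such a limit if and only if its mean is operator monotone.

## 1 Introduction

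Optimal transport is used both to move mass and to compare data. In the second use, the densities of interest often form a small family, and one wants paths that stay inside it. Kerrache and Nakauchi [1] gave algorithms for the Benamou–Brenier problem [2] under convex constraints. They suggested that varying the constraint is a way to obtain new distances for pattern recognition. This raises a converse question: which distances can be obtained?

Two properties are forced. The distance is a length distance, because it is defined by paths. Its square is convex, because both the kinetic energy and the constraint are convex. We show that, up to an arbitrarily small error, nothing else is forced in dimension at least two.

The question also has a rigid form. One may fix the number of components of a mixture and ask which metric tensors can be induced on the simplex of weights. Convexity is then insufficient, and we give the exact condition.

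Section 2 discusses earlier work, and Section 3 states the problem. Section 4 contains the results and Section 5 applies them to examples. All proofs are in the supporting material that follows the conclusion.

## 2 Related Work

Dynamic transport with congestion was studied in [3], and existence under affine path constraints in [4]. Gladbach and Kopfer [5] computed the variational limits of two families of density bounds, which model a thin membrane and a periodic porous medium. These works start from given constraints, whereas we describe the limits obtainable from all convex constraints.

On a parametric family, the induced metric tensor is the Wasserstein information matrix [6]. The result closest to ours is due to Li and Zhao [7]. They showed that one-dimensional Gaussian mixtures with vanishing variance give, after rescaling, the discrete transport metric [8] of a path graph with the geometric mean. Theorem 3 identifies all limits of mixture metrics, and Corollary 1 treats every connected graph and every symmetric mean.

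Without constraints, Andoni, Naor and Neiman [9] proved that the square root of every finite metric embeds almost isometrically in the quadratic Wasserstein space over $\mathbb R^3$. They also proved that the square root cannot be removed. Convexity of a power of the distance is the axiom of the Wasserstein algebras of Mardare, Panangaden and Plotkin [10].

Several of our tools come from elsewhere:

- Thin channels in three dimensions were used by Camar-Eddine and Seppecher [11] to find the closure of the diffusion functionals. A related device appears in [9].
- Lemma 2 rests on a discretization of the linear lifting of Godefroy and Kalton [12].
- The correspondence between positive pencils and positive kernels belongs to the theory of the Bessmertnyĭ class [13]. Such pencils are also familiar in the theory of composites [14].
- The linearization of the limit space in Theorem 1 is a variant of Lawson's embedding theorem [15].

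## 3 Problem Statement

Let $D\subset\mathbb R^d$ be compact and convex, with nonempty interior. Densities and momenta may be measures on $D$. Divergences are tested against all of $C^\infty(\mathbb R^d)$, so no mass crosses the boundary. Put

$$E(\rho,m)=\sup_{\omega\in C(D;\mathbb R^d)}\Big\{2\int\omega\cdot dm-\int|\omega|^2d\rho\Big\}.\tag{1}$$

This equals $\int|dm/d\rho|^2d\rho$ if $m\ll\rho$, and $+\infty$ otherwise.

Let $U$ be a weakly closed convex set of probability measures, and let $M$ be a weak* closed linear space of momenta. The products $U\times M$ are exactly the time-independent closed convex constraints that are invariant under $m\mapsto\lambda m$ for all real $\lambda$, that is, under changes of speed. Define

$$W(\rho_0,\rho_1)^2=\inf\Big\{\int_0^1E(\rho_t,m_t)\,dt:\ \partial_t\rho_t+\operatorname{div}m_t=0,\ \rho_t\in U,\ m_t\in M\Big\}.\tag{2}$$

This is twice the value of the hard constrained problem in [1]. Reparametrizing paths shows that $W$ is a length distance. Taking convex combinations of paths shows that $W^2$ is convex on $U\times U$. When $W$ is finite, we call $(U,W)$ a *transport space*.

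Let $\Delta=\Delta_n$ be the probability simplex, with vertices $\mathbf e_i$ and relative interior $\Delta^\circ$. Let $T=\{v\in\mathbb R^n:\sum v_i=0\}$. A *mixture* consists of probability measures $\rho^1,\dots,\rho^n$ and a space $M$. Its feasible set is $U=\rho(\Delta)$, where $\rho(p)=\sum p_i\rho^i$ for $p\in\mathbb R^n$. Its *metric* is the quadratic form

$$G_p(v)=\min\{E(\rho(p),m):\ m\in M,\ -\operatorname{div}m=\rho(v)\},\qquad v\in T,\tag{3}$$

which we assume finite for $p\in\Delta^\circ$. We identify quadratic forms with symmetric operators. Notice that

$$\rho(q)\le\lambda\rho(p)\quad\Longrightarrow\quad E(\rho(p),\cdot)\le\lambda E(\rho(q),\cdot)\ \text{ and }\ G_p\le\lambda G_q.\tag{4}$$

A mixture is *regular* if its components are smooth positive densities and

- for $d\ge3$, the momentum is unconstrained;
- for $d=2$, the space $M$ is finite dimensional.

The problem is to describe the limits of transport spaces, and the limits of mixture metrics for fixed $n$.

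## 4 Characterization of the Induced Distances

A *square-convex geodesic space* is a compact convex subset $X$ of a Hausdorff locally convex space, with a geodesic metric $\delta$ that induces its topology and for which $\delta^2$ is convex on $X\times X$. The set $X$ may have infinite dimension, and its straight segments may have infinite length.

**Theorem 1 (Limits of transport spaces).** *Let $d\ge2$, and let $X$ be a compact metric space. The following statements are equivalent.*

1. *$X$ is a Gromov–Hausdorff limit of transport spaces, on arbitrary domains.*
2. *$X$ is isometric to a square-convex geodesic space.*
3. *$X$ is a Gromov–Hausdorff limit of the transport spaces of regular mixtures on $D$.*

*If $X$ is a square-convex geodesic space, the approximate isometries $U\to X$ in statement 3 can be taken affine. The sets $U$ can be placed in any $L^1$ neighborhood of any probability density on $D$.*

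The restriction on the dimension is necessary, even when momentum constraints are allowed.

**Theorem 2 (Failure on the line).** *For $k\ge5$, the cube $[0,1]^k$ with the maximum norm is not a Gromov–Hausdorff limit of transport spaces on intervals.*

The construction behind Theorem 1 passes through two finite models. The first is a *pencil metric*,

$$g_p(v)=\langle Lv,A(p)^{-1}Lv\rangle=\max_{\xi}\{2\langle\xi,Lv\rangle-\langle\xi,A(p)\xi\rangle\},\qquad A(p)=\sum_ip_iA_i.\tag{5}$$

Here $L:T\to\mathbb R^k$ is linear and the $A_i$ are symmetric positive definite. Write $d_g$ for the associated length pseudometric on $\Delta$, defined using Lipschitz paths. By (5), $g$ is jointly convex in $(p,v)$, so $d_g^2$ is convex.

**Lemma 1 (From convex spaces to pencils).** *Let $(X,\delta)$ be a square-convex geodesic space and $\varepsilon>0$. There are $n$, a pencil metric $g$ on $\Delta_n$, and an affine map $\pi:\Delta_n\to X$ with $\varepsilon$-dense image, such that*

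$$\delta(\pi p,\pi q)-2\varepsilon\le d_g(p,q)\le\delta(\pi p,\pi q)+22\varepsilon\qquad(p,q\in\Delta_n).$$

The second model is an electrical network. Let $V$ be a finite set, and orient each edge $e$ of the complete graph on $V$ from $e^-$ to $e^+$. Write $[x]$ for the unit mass at $x$, and $\partial J=\sum_eJ_e([e^+]-[e^-])$. Take numbers $c_{ie}>0$ and a linear map $S$ from $T$ to the signed measures of mass zero on $V$. With $c_e(p)=\sum_ip_ic_{ie}$, the *network metric* is

$$R_p(v)=\min_{\partial J=Sv}\sum_e\frac{J_e^2}{c_e(p)}=\max_{u\in\mathbb R^V}\Big\{2\langle u,Sv\rangle-\sum_ec_e(p)(u_{e^+}-u_{e^-})^2\Big\}.\tag{6}$$

The matrices in (6) are graph Laplacians, whereas those in (5) are arbitrary. The freedom to choose $S$ removes this difference.

**Lemma 2 (From pencils to networks).** *Every pencil metric is a uniform limit on $\Delta$ of network metrics.*

**Lemma 3 (From networks to densities).** *Let $d\ge2$. Every network metric is a uniform limit on $\Delta$ of metrics of regular mixtures on $D$. The components can be taken in any $L^1$ neighborhood of a given probability density.*

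Lemmas 2 and 3 do not change $n$, so they also apply to the rigid question. Call a kernel $K:\Delta^\circ\times\Delta^\circ\to\operatorname{End}(T)$ *positive* if every finite block matrix $(K(p^a,p^b))_{a,b}$ is symmetric positive semidefinite.

**Theorem 3 (Limits of mixture metrics).** *Let $d,n\ge2$, and let $(g_p)_{p\in\Delta^\circ}$ be quadratic forms on $T$. The following statements are equivalent.*

1. *$g$ is a pointwise limit of metrics of $n$-component mixtures, on arbitrary domains.*
2. *There are positive kernels $K_1,\dots,K_n$ such that*
$$g_p=\sum_iq_iK_i(p,q)\qquad\text{for all }p,q\in\Delta^\circ.\tag{7}$$
3. *$g$ is a locally uniform limit of metrics of regular $n$-component mixtures on $D$.*

## 5 Examples

### 5.1 A problem with prescribed distances

Every finite metric space embeds isometrically in a normed space, and its convex hull there is a square-convex geodesic space. Hence every finite table of distances satisfying the metric axioms is reproduced, to any accuracy, by densities in a regular mixture. The square root required in [9] is no longer needed.

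There is, however, a restriction on the feasible set as a whole. Every compact limit is contractible, so no closed manifold of positive dimension is a limit.

### 5.2 A problem on another ground space

The quadratic Wasserstein space over any compact geodesic space is a square-convex geodesic space. Thus free transport on a compact Riemannian manifold of any dimension is a limit of density-constrained transport in a three-dimensional cube.

### 5.3 A problem on a graph

Take a connected graph on $\{1,\dots,n\}$, $n\ge2$, with positive edge weights $\omega_e$ and positive vertex weights $\nu_i$. Let $\Lambda:(0,\infty)^2\to(0,\infty)$ be symmetric and homogeneous of degree one. The discrete transport metric [8] is

$$g_p(v)=\min_{\partial J=v}\sum_{e=(i,j)}\frac{J_e^2}{\omega_e\,\Lambda(p_i/\nu_i,\,p_j/\nu_j)}.\tag{8}$$

**Corollary 1 (Admissible means).** *The metric (8) satisfies the conditions of Theorem 3 if and only if $t\mapsto\Lambda(t,1)$ is operator monotone on $(0,\infty)$.*

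The logarithmic mean has this property. The entropic transport metric of every irreducible reversible finite Markov chain is therefore a limit of Wasserstein information matrices in $\mathbb R^3$, with one component per state. The mean $\min(a,b)$ is concave but not operator monotone. Thus joint convexity does not imply (7).

## 6 Conclusion

Geodesicity and convexity of the squared distance are the only restrictions on compact limits of constrained transport when $d\ge2$. Fixing the number of components imposes the stronger condition (7).

Two questions are left open. The planar construction uses linear momentum constraints to let channels cross, and we do not know whether density constraints alone suffice there. We also give no bound on the number of components needed for a prescribed accuracy.

# Supporting Material

## A Standard Results

Besides Rademacher's theorem, the area formula and invariance of domain, we use the following facts.

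**(F1)** By (1), $E$ is convex, weakly lower semicontinuous, and nonincreasing in $\rho$. Convolving both arguments with a probability density does not increase it [16].

**(F2)** (Kantorovich–Rubinstein.) If $\mu$ is a finitely supported signed measure of mass zero on $\mathbb R^k$, the least cost of transporting $\mu^-$ to $\mu^+$, with the distance as cost, is $\sup\int f\,d\mu$ over 1-Lipschitz $f$.

**(F3)** Gromov–Hausdorff convergence is equivalent to the existence of $\varepsilon_j$-isometries with $\varepsilon_j\to0$. A compact limit of length spaces is geodesic [17].

**(F4)** (Krein–Šmulian.) A linear subspace of a dual Banach space is weak* closed if its intersection with the closed unit ball is weak* closed.

**(F5)** (Szarek [18].) The average of $|\sum_ls_la_l|$ over $s\in\{\pm1\}^k$ is at least $(\frac12\sum_la_l^2)^{1/2}$.

**(F6)** (Löwner; see [19].) A positive function $f$ on $(0,\infty)$ is operator monotone if and only if $1/f(t)=\int_{[0,1]}(st+1-s)^{-1}d\mu(s)$ for a finite positive measure $\mu$.

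## B Proofs

### B.1 Proof of Lemma 1

We may assume that $0\in X$ and that $\Theta=\operatorname{diam}X>0$. Let $Y$ be the span of $X$, with the norm $\|\cdot\|$ whose unit ball is $X-X$. For a signed measure $\mu$ on $X$, the barycenter integral satisfies $\|\int x\,d\mu\|\le|\mu|(X)$.

**Smooth arcs.** Given $y,y'\in X$, take a unit speed geodesic $\gamma$ from $y$ to $y'$ starting at time zero, and extend it to $\mathbb R$ by constants. Let $\chi$ be a smooth probability density supported in $[0,\varepsilon]$, and put

$$x(t)=\int\chi(t-s)\gamma(s)\,ds\in X.$$

Jensen's inequality for $\delta^2$ shows that $x$ is 1-Lipschitz for $\delta$. Since $t\mapsto\chi(t-\cdot)$ is smooth in $L^1$, the curve $x$ is also smooth in $Y$, with bounded derivatives. We have $x(0)=y$ and $x(\ell)=y'$ for some positive integer multiple $\ell$ of $\varepsilon$ with $\ell\le\delta(y,y')+2\varepsilon$. We call $x$ an *arc* of duration $\ell$.

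**The pencil.** Choose a finite $\varepsilon$-net $N$ with at least two points, and an integer $r$ with

$$|N|(\Theta+2\varepsilon)^2/r\le\varepsilon^2.$$

Let $N'\supset N$ consist of the convex combinations of $N$ with weights in $\frac1r\mathbb Z$. Join every two points of $N'$ by an arc. From each point $x(j\varepsilon)$ of these arcs, with $j$ an integer and $0\le j\varepsilon\le\ell$, run one further arc of duration at most $3\varepsilon$ to $N$. This fixes a finite collection of arcs.

Cut all the arcs into time steps of length $h$, where $\varepsilon/h$ is an integer. For each step $[t,t+h]$ of an arc $x$, create two indices $i,i'$ and set

$$x_i=x(t),\qquad x_{i'}=x(t+h),\qquad b_i=\dot x(t),\qquad b_{i'}=\dot x(t+h),\qquad a_i=a_{i'}=\frac{x_{i'}-x_i}{h}.$$

Then $\|a_i-b_i\|\le Ch$ for every index, with $C$ independent of $h$. Give $Y_0=\operatorname{span}\{x_i\}$ a Euclidean structure, and define

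$$\pi p=\sum p_ix_i,\qquad Lv=\sum v_ix_i,\qquad A_i=a_ia_i^{\mathsf T}+\kappa I.$$

The numbers $h,\kappa>0$ are chosen below. The image of $\pi$ contains $N$, so it is $\varepsilon$-dense.

**The upper bound.** If $\pi p=\pi q$, then $d_g(p,q)=0$. So $d_g$ descends to a pseudometric $\hat d$ on $\pi(\Delta)$ with convex square. The edge from $\mathbf e_i$ to $\mathbf e_{i'}$ has length at most $h$, because $\langle a_i,A_i^{-1}a_i\rangle\le1$. Consequently $\hat d\le\delta+2\varepsilon$ on $N'$, and every $x_i$ is within $\hat d$-distance $4\varepsilon$ of $N$.

By convexity, every $z\in\pi(\Delta)$ is within $4\varepsilon$ of a convex combination of $N$. Rounding the weights of this combination to $\frac1r\mathbb Z$ moves a mass of at most $|N|/r$. By convexity and the choice of $r$, this costs a further distance of at most $\varepsilon$. We obtain $z'\in N'$ with $\hat d(z,z')\le5\varepsilon$.

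The same estimates give $\delta(z,z')\le5\varepsilon$ for the same $z'$. The triangle inequality now yields $\hat d\le\delta+22\varepsilon$.

**A regularized distance function.** Put $\eta=\min(\frac12,\varepsilon^2/\Theta^2)$. For $z_0\in X$ define

$$F(z)=\min_{w\in X}\delta^2\big(z_0,(1-\eta)z+\eta w\big).$$

Convexity of $\delta^2$ shows that $F$ is convex and that $\sqrt F$ is 1-Lipschitz for $\delta$. It also gives

$$F(z_0)=0,\qquad \sqrt{F(z)}\ge\delta(z_0,z)-\varepsilon.\tag{9}$$

We claim that $F$ is Lipschitz for $\|\cdot\|$, with constant $C_0=\Theta^2/\eta$. Suppose $z,z'\in X$ and $z'-z=t(y-y')$, with $y,y'\in X$ and $0\le t\le\eta$. Let $w$ be optimal for $z$. Put $s=(1-\eta)t/\eta$ and $w'=(1-s)w+sy'$. Then

$$(1-\eta)z'+\eta w'=(1-s)\big((1-\eta)z+\eta w\big)+s\big((1-\eta)z+\eta y\big).$$

Hence $F(z')\le F(z)+s\Theta^2\le F(z)+C_0t$. Subdividing segments proves the claim.

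The formula $\inf_{z\in X}\{F(z)+C_0\|\cdot-z\|\}$ therefore extends $F$ to a convex $C_0$-Lipschitz function on $Y$. At each point this extension has a subgradient $\xi\in Y^*$ of norm at most $C_0$.

**The lower bound.** Let $\xi$ be such a subgradient at $z=\pi p$, and put $\theta=(\sum p_i\langle\xi,b_i\rangle^2)^{1/2}$. For $s>0$, slide each $x_i$ along its arc for the signed time $s\langle\xi,b_i\rangle$. Let $z_s\in X$ be the combination of the new points with the same weights $p_i$. Convexity gives $\delta(z,z_s)\le s\theta$. Thus

$$s\theta^2+o(s)=\langle\xi,z_s-z\rangle\le F(z_s)-F(z)\le2s\theta\sqrt{F(z)}+s^2\theta^2,$$

and so $\theta\le2\sqrt{F(z)}$.

Restrict $\xi$ to $Y_0$. Since $F\le\Theta^2$ on $X$, we can choose first $h$ and then $\kappa$, independently of $z_0$ and $p$, so that

$$\langle\xi,A(p)\xi\rangle\le\big(2\sqrt{F(z)}+C_0Ch\big)^2+\kappa|\xi|^2\le4\big(F(z)+\varepsilon^2\big).$$

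Along a Lipschitz path $p(t)$, the function $F(\pi p(t))$ is Lipschitz. For almost every $t$, with $\xi$ a subgradient at $\pi p(t)$, the Cauchy–Schwarz inequality gives

$$\frac d{dt}F(\pi p(t))=\langle\xi,L\dot p\rangle\le2\sqrt{F+\varepsilon^2}\,\sqrt{g_p(\dot p)}.$$

The increase of $\sqrt{F+\varepsilon^2}$ along the path is thus at most its length. Taking $z_0=\pi p(0)$ and using (9) proves the lower bound. ∎

### B.2 Proof of Lemma 2

**The sources.** Let $\chi$ be a smooth compactly supported probability density on $\mathbb R^k$. For $a\in\mathbb R^k$, the measure $\mu_a=-(a\cdot\nabla\chi)\,dx$ has mass zero and first moment $a$. Integration by parts gives $\int f\,d\mu_a\le|a|$ for 1-Lipschitz $f$.

Let $\phi_x$, $x\in h\mathbb Z^k$, be the multilinear hat functions. Let $V$ be the finite set of nodes whose hats meet the support of $\chi$, and define $(Ba)_x=\int\phi_x\,d\mu_a$. Multilinear interpolation reproduces affine functions, and it changes a 1-Lipschitz function by at most $h\sqrt k$. With $\tau=h\sqrt k\,\|\nabla\chi\|_{L^1}$, the linear map $B$ therefore satisfies

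$$\sum_x(Ba)_x=0,\qquad\sum_x(Ba)_x\,x=a,\qquad\sum_x(Ba)_xf(x)\le(1+\tau)|a|.$$

**One direction.** Let $|a|=1$, and write $\ell_e=|e^+-e^-|$. By (F2) there is a flow $J^a$ with $\partial J^a=Ba$ for which the numbers $w_e=|J^a_e|\ell_e$ have sum at most $1+\tau$. Let $n_e$ be the unit vector along $e$ in the direction of this flow. The first moment identity says that $\sum w_en_e=a$. Hence

$$1\le\sum_ew_e\le1+\tau,\qquad\sum_ew_e|n_e-a|^2=2\sum_ew_e-2\le2\tau.$$

Set $c_e^a=|J_e^a|/\ell_e$. With the convention $0/0=0$, it follows that

$$\sum_e\frac{(J_e^a)^2}{c_e^a}\le1+\tau,\qquad\sum_ec_e^a(e^+-e^-)(e^+-e^-)^{\mathsf T}=\sum_ew_en_en_e^{\mathsf T}=aa^{\mathsf T}+O(\sqrt\tau).\tag{10}$$

**The network.** Take spectral decompositions $A_i=\sum_l\lambda_{il}a_{il}a_{il}^{\mathsf T}$. Choose $\kappa>0$ with $\kappa\sum_e\ell_e^2\le\tau$, and put

$$S=BL,\qquad c_{ie}=\kappa+\sum_l\lambda_{il}c_e^{a_{il}}.$$

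Given $p$ and $v$, let $\xi=A(p)^{-1}Lv$. The flow

$$J=\sum_{i,l}p_i\lambda_{il}\langle\xi,a_{il}\rangle J^{a_{il}}$$

satisfies $\partial J=BA(p)\xi=Sv$. Since $(J,c)\mapsto J^2/c$ is subadditive, (10) gives

$$R_p(v)\le(1+\tau)\sum_{i,l}p_i\lambda_{il}\langle\xi,a_{il}\rangle^2=(1+\tau)g_p(v).$$

Conversely, the potential $u_x=\langle\xi,x\rangle$ in (6) gives

$$R_p(v)\ge2\langle\xi,Lv\rangle-\langle\xi,A(p)\xi\rangle-O(\sqrt\tau)|\xi|^2=g_p(v)-O(\sqrt\tau)|\xi|^2.$$

We have $|\xi|\le C|v|$ uniformly on $\Delta$. Letting $h\to0$ completes the proof. ∎

### B.3 Proof of Lemma 3

Assume that $0$ is interior to $D$. Choose a small $\alpha>0$ and a smooth nonnegative function $\beta$ on $D$, of mass $1-\alpha$, that vanishes on a ball around $0$. It can be taken as close in $L^1$ to the given density as desired.

Replacing $(S,c)$ by $(\lambda S,\lambda^2c)$ leaves $R$ unchanged. We may therefore assume that all the numbers

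$$w_{ix}=\alpha/|V|+\big(S(\mathbf e_i-\mathbf e_1)\big)_x$$

are positive.

**A singular mixture.** Choose distinct points $P_x$, $x\in V$, on the curve $(t,t^2,\dots,t^d)$. Place the vertex $x$ at $hP_x$, and draw the edges as segments. Two segments share at most one point. For $d\ge3$, such a point is a common endpoint.

Let $\lambda_e$ be the uniform probability measure on the segment $e$, and put $y_e=P_{e^+}-P_{e^-}$. Define

$$\sigma^i=\sum_xw_{ix}[x]+h^2\sum_e|y_e|^2c_{ie}\big(\lambda_e-[e^-]\big),\qquad\rho^i=\beta+\sigma^i.$$

For small $h$, the $\sigma^i$ are positive measures of mass $\alpha$, supported inside the ball. They satisfy $\sigma^i\le C\sigma^j$ with $C\ge1$ independent of $h$.

Let $s\in[0,1]$ be the affine parameter along each edge, and consider the momenta

$$m_{J,b}=\sum_e\big(J_e+b_e(1-s)\big)\,hy_e\,\lambda_e.$$

Integration by parts gives $-\operatorname{div}m_{J,b}=\partial J+\sum_eb_e(\lambda_e-[e^-])$. This equals $\rho(v)$ exactly when

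$$\partial J=Sv,\qquad b_e=h^2|y_e|^2c_e(v).\tag{11}$$

Moreover,

$$E(\rho(p),m_{J,b})=\sum_e\frac1{c_e(p)}\int_0^1\big(J_e+b_e(1-s)\big)^2ds.\tag{12}$$

For $d=2$, let $M$ consist of all the $m_{J,b}$. Then (11) and (12) show that $G_p(v)\to R_p(v)$ as $h\to0$. For $d\ge3$ and unconstrained momentum, they show that $\limsup G_p(v)\le R_p(v)$.

**The lower bound for $d\ge3$.** Let $u$ attain the maximum in (6). Let $\theta$ be smooth, equal to $0$ near $0$ and to $1$ near $1$. There is a function $\varphi\in C_c^\infty(\mathbb R^d)$ that equals $u_x$ near each $P_x$ and equals

$$u_{e^-}+(u_{e^+}-u_{e^-})\,\theta(s_e)$$

near each unscaled segment. Here $s_e$ is the parameter of the orthogonal projection onto that segment. These prescriptions are consistent because segments meet only at endpoints.

For small $h$, the function $\varphi(\cdot/h)$ is supported where $\beta=0$. Using its gradient in (1) gives

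$$G_p(v)\ge2\langle u,Sv\rangle-O(h^2)-\Big(\int_0^1\theta'^2\Big)\sum_ec_e(p)(u_{e^+}-u_{e^-})^2.\tag{13}$$

The integral of $\theta'^2$ can be arbitrarily close to $1$. Thus $G_p(v)\to R_p(v)$ in this case too.

**Smoothing.** Fix $h$, and let $\psi_\tau$ be a smooth mollifier supported in a ball of radius $\tau$. Replace $\rho^i$ by

$$(1-\tau)\beta+\tau(1-\alpha)/|D|+\sigma^i*\psi_\tau.$$

For $d=2$, also replace $M$ by $M*\psi_\tau$. For small $\tau$ this is a regular mixture, whose components are within $\alpha+2\tau$ of $\beta$ in $L^1$. Denote its metric by $G^{h,\tau}$.

Convolution with $\psi_\tau$ is injective on compactly supported distributions. The divergence condition for $m_{J,b}*\psi_\tau$ is therefore still (11). By (F1), its energy converges to the positive definite quadratic form (12) as $\tau\to0$. The minima over (11) consequently converge. The lower bound (13) also persists as $\tau\to0$, since it uses a fixed smooth test function. In every dimension $d\ge2$ we obtain

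$$\lim_{h\to0}\limsup_{\tau\to0}|G_p^{h,\tau}(v)-R_p(v)|=0.$$

Finally, the smoothed components satisfy $\rho^i\le C\rho^j$. By (4), $G_p^{h,\tau}\le(1+C|p-q|_1)G_q^{h,\tau}$. It therefore suffices to control finitely many $p$ and $v$, and the approximation is uniform on $\Delta$. ∎

### B.4 Proof of Theorem 1

Statement 3 clearly implies statement 1.

**Statement 2 implies statement 3.** Take $g$ and $\pi$ from Lemma 1. The form $g^\kappa_p(v)=g_p(v)+\kappa|v|^2$ is again a pencil metric, by taking direct sums. As $\kappa\downarrow0$, its distance decreases to $d_g$, uniformly by Dini's theorem. Fix a small $\kappa$. For any $\tau\in(0,1)$, Lemmas 2 and 3 give a regular mixture in the prescribed neighborhood with

$$(1-\tau)g^\kappa\le G\le(1+\tau)g^\kappa.$$

It remains to check that $W(\rho(p),\rho(q))=d_G(p,q)$. Since $G$ is positive definite, the components are affinely independent. The weights can then be recovered from finitely many smooth test functions. A feasible path of finite energy thus has the form $\rho(p(t))$, with $p\in H^1$ and $-\operatorname{div}m_t=\rho(\dot p(t))$ almost everywhere. Its energy is at least $\int G_p(\dot p)\,dt$.

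Conversely, subdivide a polygonal path in $\Delta$ finely, and use on each piece the momentum that is optimal at its start. By (4), the energy tends to $\int G_p(\dot p)\,dt$. This proves the identity. The affine map $\rho(p)\mapsto\pi p$ is the required approximate isometry.

**Statement 1 implies statement 2.** Let $(U_j,W_j)\to(X,\delta)$. By (F3), $X$ is geodesic and there are $\varepsilon_j$-isometries $f_j:U_j\to X$. Take all limits in $j$ along a fixed nonprincipal ultrafilter. On the convex set $Q=\prod_jU_j$, define $\Pi\rho=\lim f_j(\rho_j)$. This map is onto, and

$$\delta(\Pi\rho,\Pi\rho')=\lim W_j(\rho_j,\rho'_j).\tag{14}$$

The square of (14) is convex on $Q\times Q$. For a finitely supported probability measure $\mu=\sum_lt_l[\Pi\rho^{(l)}]$, set $b(\mu)=\Pi(\sum_lt_l\rho^{(l)})$. Applying convexity to a coupling $\gamma$ of $\mu$ and $\nu$ gives

$$\delta^2(b(\mu),b(\nu))\le\int\delta^2\,d\gamma.$$

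So $b$ is well defined, and it extends weakly continuously to all probability measures on $X$. Furthermore $b([x])=x$, and $\delta^2(b(\mu),b(\nu))$ is jointly convex.

Write $\mu\sim\nu$ if $b(\mu)=b(\nu)$, and extend this by scaling to positive measures of equal mass. The relation is compatible with addition. It also permits cancellation. Indeed, if $\mu+\lambda\sim\nu+\lambda$, then replacing one copy at a time gives $r\mu+\lambda\sim r\nu+\lambda$ for every integer $r\ge1$. Dividing by $r$ and letting $r\to\infty$ yields $\mu\sim\nu$.

It follows that $Z=\{\mu-\nu:\mu\sim\nu\}$ is a linear subspace of $C(X)^*$, and that positive measures whose difference lies in $Z$ are equivalent. The elements of $Z$ of norm at most $2$ are exactly the differences of equivalent probability measures. They form a weak* compact set, so $Z$ is weak* closed by (F4).

With the quotient of the weak* topology, $C(X)^*/Z$ is therefore Hausdorff and locally convex. The map $x\mapsto[x]+Z$ is a continuous injection of the compact space $X$. Its image is convex, because $\mu\sim[b(\mu)]$. In this convex structure $\Pi$ is affine, and $\delta^2$ is convex by (14). ∎

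### B.5 Proof of Theorem 2

Suppose the cube is such a limit. The last part of Section B.4 holds in every dimension. It provides a square-convex geodesic space $(X,\delta)$, an affine surjection $\Pi$ satisfying (14), and an isometry $\Phi:X\to[0,1]^k$. By invariance of domain, $X$ is a convex body in $\mathbb R^k$.

**Averaging in time.** Consider a feasible path of energy at most $\mathcal A$ from $\rho^-$ to $\rho^+$. The time averages $\sigma\in U$ of its density and $f\in M$ of its momentum satisfy

$$-\operatorname{div}f=\rho^+-\rho^-,\qquad E(\sigma,f)\le\mathcal A,\qquad W(\rho^-,\sigma)^2\le\mathcal A.\tag{15}$$

The first inequality is Jensen's. For the second, average the paths $t\mapsto(\rho_{st},sm_{st})$ over $s\in[0,1]$.

For this $f$, any $\sigma'\in U$ and $0<t<1$, linear interpolation with momentum $tf$ gives

$$W\big((1-t)\sigma'+t\rho^-,\,(1-t)\sigma'+t\rho^+\big)^2\le\frac{t^2}{1-t}E(\sigma',f).\tag{16}$$

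**A point of differentiability.** By (14)–(16), for any $x^\pm\in X$ there is $z\in X$ with

$$\delta\big((1-t)z+tx^-,\,(1-t)z+tx^+\big)\le Ct\qquad(0<t\le\tfrac12).$$

Fix a compact subset of the interior of $X$. There is $\lambda>0$ such that each point $y$ of this subset can be written as $\lambda y_1+(1-\lambda)w$ with $w\in X$, for any prescribed $y_1\in X$. Taking $y_1=(1-t)z+tx^-$ and using convexity gives

$$\delta\big(y,\,y+\lambda t(x^+-x^-)\big)\le Ct.$$

Applying this in $k$ independent directions shows that $\Phi$ is locally Lipschitz in the interior.

By Rademacher's theorem and the area formula, $\Phi$ has an invertible derivative at some interior point. Choose affine coordinates in which this point is $0$ and this derivative is the identity. Then

$$\delta(x,y)=\|x-y\|_\infty+o(|x|+|y|).\tag{17}$$

**Averaging over signs.** For small $r>0$, choose $\rho_l^\pm\in Q$ with $\Pi\rho_l^\pm=\pm r\mathbf e_l$, $1\le l\le k$. We work in each $U_j$ and omit $j$. For $s\in\{\pm1\}^k$ put

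$$\rho_s=\frac1k\sum_l\rho_l^{s_l},\qquad\mathcal A=r^3+\max_sW(\rho_{-s},\rho_s)^2.$$

By (17), $\lim_j\mathcal A=4r^2/k^2+o(r^2)$.

On an interval, the divergence determines the momentum. Let $f_l$ be the unique solution of $-\operatorname{div}f_l=\rho_l^+-\rho_l^-$. It is a bounded function, and it lies in $M$ because $W$ is finite. By (15), there are $\sigma_s\in U$ with

$$E\Big(\sigma_s,\Big|\sum_ls_lf_l\Big|\Big)\le k^2\mathcal A,\qquad W(\rho_{-s},\sigma_s)^2\le\mathcal A.$$

Let $\sigma$ be the average of the $\sigma_s$. Convexity and (F5) give $\sum_lE(\sigma,f_l)\le2k^2\mathcal A$.

Put $z=\Pi\sigma$. Convexity gives $\delta(0,z)^2\le\lim_j\mathcal A$, so $z\to0$ as $r\to0$. Inequality (16) with $t=\frac12$ yields

$$\sum_{l=1}^k\delta^2\Big(\frac{z-r\mathbf e_l}2,\frac{z+r\mathbf e_l}2\Big)\le4r^2+o(r^2).\tag{18}$$

Since $0$ is interior, there are $t=t(r)\to0$ and $w=w(r)\in X$ with $(1-t)z/2+tw=0$. Mixing both arguments with $w$ cannot increase their distance. By (17), each term in (18) is therefore at least

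$$\delta^2\Big(-\frac{(1-t)r}2\mathbf e_l,\frac{(1-t)r}2\mathbf e_l\Big)=r^2+o(r^2).$$

Thus $k\le4$. ∎

### B.6 Proof of Theorem 3

Statement 3 clearly implies statement 1.

**Statement 1 implies statement 2.** Consider one mixture. The measures $\rho(p)$, $p\in\Delta^\circ$, are mutually comparable, so they have the same momenta of finite energy. The minimizer in (3) has the form $m_{p,v}=u_{p,v}\rho(p)$ and is linear in $v$. Define positive kernels by

$$\langle v,K_i(p,q)w\rangle=\int u_{p,v}\cdot u_{q,w}\,d\rho^i.$$

The difference $m_{q,w}-m_{p,w}$ is a divergence-free element of $M$ with finite energy. Minimality of $m_{p,v}$ therefore gives

$$\sum_iq_i\langle v,K_i(p,q)w\rangle=\int u_{p,v}\cdot dm_{q,w}=\int u_{p,v}\cdot dm_{p,w}=\langle v,G_pw\rangle.$$

So $G$ satisfies (7). In particular $p_iK_i(p,p)\le G_p$. Along a pointwise convergent sequence of metrics, the kernels are thus pointwise bounded, by the Cauchy–Schwarz inequality. Their limits along an ultrafilter are positive and satisfy (7).

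**Statement 2 implies statement 3.** Fix $p^1,\dots,p^r\in\Delta^\circ$. On $T^r$ define

$$A_i=\big(K_i(p^a,p^b)\big)_{a,b},\qquad Lv=(g_{p^a}v)_a.$$

Let $\iota_b:T\to T^r$ be the inclusion of the $b$th factor. Equation (7) says that $A(p^b)\iota_b=L$. Hence, as $\kappa\downarrow0$,

$$\big\langle Lv,(A(p^b)+\kappa I)^{-1}Lv\big\rangle\longrightarrow\langle\iota_bv,A(p^b)\iota_bv\rangle=g_{p^b}(v).$$

So pencil metrics approximate $g$ on every finite set. By Lemmas 2 and 3, metrics of regular mixtures do so too. Choose a sequence of them that converges to $g$ on a countable dense set.

By (4), every mixture metric satisfies $G_p\le\max_i(q_i/p_i)\,G_q$. Approximating at the two points $p,q$ shows that $g$ satisfies the same inequality. Therefore $g$ is continuous, the sequence is locally equicontinuous, and the convergence is locally uniform. ∎

### B.7 Proof of Corollary 1

Suppose $\Lambda(\cdot,1)$ is operator monotone, and take $\mu$ from (F6). For $e=(i,j)$ put $\ell_{e,s}(p)=sp_i/\nu_i+(1-s)p_j/\nu_j$. Then

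$$\frac1{\Lambda(p_i/\nu_i,\,p_j/\nu_j)}=\int\frac{d\mu(s)}{\ell_{e,s}(p)}.$$

Let $J^{p,v}$ be the minimizer in (8). The kernels

$$\langle v,K_l(p,q)w\rangle=\sum_e\frac{J_e^{p,v}J_e^{q,w}}{\omega_e}\int\frac{\ell_{e,s}(\mathbf e_l)}{\ell_{e,s}(p)\,\ell_{e,s}(q)}\,d\mu(s)$$

are positive. Their combination with weights $q_l$ is the inner product of $J^{p,v}$ and $J^{q,w}$ for the energy at $p$. Since $\partial(J^{q,w}-J^{p,w})=0$, this equals $\langle v,g_pw\rangle$. Thus (7) holds.

Conversely, suppose (7) holds. Extend all metrics to positive vectors $p$ by homogeneity of degree $-1$. Put $p(t)=(t\nu_1,\nu_2,\dots,\nu_n)$ and

$$H_g(t)=\sup_{v\in T}\{2v_1-g_{p(t)}(v)\}.$$

For (8), duality and the symmetry of $\Lambda$ give $H_g(t)=\Lambda(t,1)\sum_{e\ni1}\omega_e$.

Now let $g'$ be a positive definite pencil metric, and let $\zeta$ be the functional $v\mapsto v_1$ on $T$. Then

$$H_{g'}(t)=\min\{\langle\xi,A(p(t))\xi\rangle:\ L^{\mathsf T}\xi=\zeta\}.$$

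On the subspace where $L^{\mathsf T}\xi\in\mathbb R\zeta$, the constraint has the form $\langle y,\xi\rangle=1$. Hence

$$1/H_{g'}(t)=\langle y,(tA'+A'')^{-1}y\rangle$$

with $A'$ and $A''$ positive definite. Simultaneous diagonalization and (F6) show that $H_{g'}$ is operator monotone.

By Section B.6, pencil metrics approximate the positive definite metric $g$ on every finite set. Sufficiently close approximants are positive definite, and their functions $H_{g'}$ approximate $H_g$ at the corresponding values of $t$. Each matrix inequality in the definition of operator monotonicity involves only finitely many values of $t$. So $H_g$, and with it $\Lambda(\cdot,1)$, is operator monotone. ∎
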